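# WHEN GAUSSIAN NOISE CAN BE REMOVED FROM CHAOS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A bounded, stationary, ergodic signal $x_n$, such as a typical orbit of a dynamical system, is observed in white gaussian noise of variance $\sigma^2$. It is shown that exact recovery is possible for some $\sigma>0$ if and only if the rate-distortion function of the signal has finite slope at the origin. If this slope is $-s$, the critical variance lies between $1/(8s)$ and $1/(2s)$, and neither constant can be improved. Below the first bound, an algorithm that is not told the dynamics attains any prescribed accuracy, even for independent subgaussian noise of unknown law. Homoclinic pairs are shown not to be the only obstruction: recovery fails at every noise level for certain toral automorphisms that have none. It also fails for Gibbs states on nontrivial basic sets of Axiom A flows.

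## 1. INTRODUCTION

Measurements of a chaotic system carry errors, and one would like to strip these away before estimating anything else; see [16] for a survey. Lalley [12] showed that for Axiom A diffeomorphisms small bounded noise can be removed, but gaussian noise cannot, however small its variance. His obstruction is a supply of *homoclinic pairs*, distinct orbits that approach each other in both directions of time. Lalley and Nobel [13] extended it to all systems admitting a homoclinic coupling. At the other extreme, recovery of signals of zero entropy goes back to Furstenberg [6]. Lev, Peled and Peres [14] study many further classes of signals. These results do not say what separates the two kinds of behavior.

This paper takes up that question. Which bounded ergodic signals can be recovered exactly from

$$y_n=x_n+e_n \tag{1}$$

when $e_n$ is weak white gaussian noise? The case of chief interest is

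$$x_n=F^n(x_0), \tag{2}$$

with $x_0$ drawn from an ergodic measure on a compact invariant set. No hyperbolicity or smoothness will be assumed.

Let $h$ be the entropy of the signal, and let $R(D)$ be the information per unit time needed to describe it with mean square error $D$. Our main result is that *weak gaussian noise can be removed if and only if $h-R(D)=O(D)$*. The constant in this estimate determines the critical noise variance to within a factor of four, and it can do no better.

We use the criterion to determine the role of homoclinic pairs. For homeomorphisms of compact sets, failure of recovery at every noise level forces the existence of orbit segments that are nearly homoclinic, in a precise logarithmic sense. For diagonalizable toral automorphisms with Lebesgue measure the converse holds. True homoclinic pairs, however, need not exist. We also prove impossibility of recovery for Gibbs states on nontrivial basic sets of Axiom A flows sampled at integer times. The report version of [12] announces this for mixing flows, but we know of no published proof.

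Several ingredients are borrowed. The negative half of the criterion is a conditional form of Shannon's converse. The factor four also separates the mutual information bounds of Haussler and Opper [9]. Our algorithm is a minimum complexity estimator in the sense of Barron and Cover [2]. Denoising by compression was studied by Donoho [5] and, with an empirical entropy penalty, by Jalali and Weissman [10]. The point of the analysis here is that the entropy of the signal cancels from the error bound, so the error can vanish although the entropy is positive.

The results are asymptotic. We give no rates of convergence, and the algorithm is not offered as a practical one.

## 2. BACKGROUND: ENTROPY, DISTORTION, AND EXCURSIONS

### 2.1. Signals and Entropy

A *signal* is a stationary sequence $\{x_n\}_{n\in\mathbb Z}$ with values in a compact cube $Q\subset\mathbb R^d$. This includes (2), and any bounded observable of (2). Write $x_1^n=(x_1,\dots,x_n)$ and $\|u\|^2=\sum_i|u_i|^2$. Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information [8].

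A *quantizer* is a Borel map from $Q$ to a finite set. Its value at $x_i$ is written $\xi_i$. The *entropy* $h$ of the signal is the supremum over quantizers of $\lim_n H(\xi_1^n)/n$. For (2) this is the Kolmogorov–Sinai entropy.

### 2.2. The Slope

The *rate-distortion function* is

$$R(D)=\lim_{n\to\infty}\frac1n\inf\big\{I(x_1^n;u):\ E\|x_1^n-u\|^2\le nD\big\},$$

where $u$ ranges over random elements of $(\mathbb R^d)^n$ jointly distributed with the signal. By subadditivity the limit is also an infimum over $n$. Physicists know $R$ as a form of $\varepsilon$-entropy [7]. Define the *slope* of the signal by

$$s=\sup_{D>0}\frac{h-R(D)}{D}\in[0,\infty]. \tag{3}$$

Since $R$ is convex and $R(0+)=h$, this is $-R'(0+)$ when $h<\infty$. When $h=\infty$, also $s=\infty$. We shall mostly use the following description, proved in the Appendix.

**Lemma 1.** *The slope is the least $b\ge0$ such that, for every quantizer,*

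$$H(\xi_1^n\mid u)\le b\,E\|x_1^n-u\|^2+o(n)\quad\text{uniformly in }u. \tag{4}$$

*If there is no such $b$, then $s=\infty$.*

In checking (4) one may assume $u\in Q^n$, since projecting $u$ onto $Q^n$ cannot decrease the left side or increase the right.

Suppose $\Phi$ is continuous and injective on a compact set carrying the signal, and $\Phi^{-1}$ is $K$-Lipschitz. Then $\Phi(x_n)$ has slope at most $4K^2s$: move each $u_i$ to a nearest point of the image, apply $\Phi^{-1}$, and use (4). In particular, finiteness of $s$ is invariant under bi-Lipschitz changes of coordinates.

For a homeomorphism $F$ of a compact set $\Lambda\subset\mathbb R^d$, let $s(\Lambda)$ be the supremum of the slopes of (2) over all invariant probability measures.

### 2.3. Homoclinic Pairs and Cheap Excursions

Two distinct orbits are *homoclinic* if their distance tends to $0$ as $n\to\pm\infty$. In [12] and [13] the distances are also required to be summable.

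An *$(\varepsilon,\Delta)$-excursion* is a pair of orbit segments $x_0^n,\tilde x_0^n$ such that

$$|x_0-\tilde x_0|\le\varepsilon,\qquad |x_n-\tilde x_n|\le\varepsilon,\qquad \max_i|x_i-\tilde x_i|\ge\Delta.$$

Its *cost* is $\sum_i|x_i-\tilde x_i|^2$. Say that $F$ has *cheap excursions* if for every $c>0$ there is $\Delta>0$ such that, for arbitrarily small $\varepsilon$, some $(\varepsilon,\Delta)$-excursion costs at most $c\log(1/\varepsilon)$. A summable homoclinic pair supplies such excursions at bounded cost.

### 2.4. Example: A Horseshoe Driving a Torus

Let $\omega_n$ be independent and uniform on $\{\pm1\}^4$, and put

$$p_n=\sum_{j\ge0}3^{-j-1}\omega_{n+j},\qquad z_n=\sum_{j\ge1}3^{-j}\omega_{n-j}.$$

Regard $\mathbb T^{16}$ as the $4\times4$ matrices mod $1$. (Tori are always embedded in Euclidean space coordinatewise, by $t\mapsto e^{2\pi it}$.) The map

$$F(p,z,w)=\big(3p-\omega,\ (z+\omega)/3,\ w+z\omega^{T}\big),\qquad \omega=\operatorname{sign}p, \tag{5}$$

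is a smooth extension of an affine horseshoe. Take any ergodic invariant measure under which the $\omega_n$ have the stated law. Its entropy is positive, and the Appendix shows that its slope is finite. Thus both alternatives of Theorem 1 below occur among smooth chaotic systems.

## 3. SIGNAL EXTRACTION

### 3.1. Gaussian Noise

**Hypothesis 1.** *The $e_n$ are independent of the signal and i.i.d. gaussian with mean $0$ and covariance $\sigma^2I$.*

Other nonsingular covariances reduce to this one by a linear change of coordinates.

Call the noise *removable* if $x_0$ is almost surely a measurable function of $\{y_n\}_{n\in\mathbb Z}$. Equivalently, there are estimates $\hat x$ based on $y_1^m$ with $m^{-1}E\|\hat x-x_1^m\|^2\to0$. One implication follows from martingale convergence, and the other from

$$m^{-1}E\|\hat x-x_1^m\|^2\ \ge\ E\big|x_0-E(x_0\mid\{y_n\}_{n\in\mathbb Z})\big|^2. \tag{6}$$

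Let $\sigma_c$ be the supremum of the $\sigma\ge0$ for which the noise is removable.

**Theorem 1.** *Let $x_n$ be a bounded, stationary, ergodic signal of slope $s$, and assume Hypothesis 1.*

*(a) If $\sigma^2s<1/8$, the noise is removable.*

*(b) If $\sigma^2s>1/2$, it is not. This part does not require ergodicity.*

*Consequently $\sigma_c>0$ if and only if $s<\infty$, and*

$$\frac1{8s}\ \le\ \sigma_c^2\ \le\ \frac1{2s}. \tag{7}$$

*(c) Over ergodic $\pm1$-valued signals with $0<s<\infty$, the product $s\sigma_c^2$ has infimum $1/8$ and supremum $1/2$.*

### 3.2. Unknown Dynamics and Unknown Noise

Part (a) needs neither the law of the signal nor that of the noise.

**Hypothesis 2.** *Conditional on the sequence $\{x_n\}$, the $e_n$ are independent and satisfy $Ee^{\langle v,e_n\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v\in\mathbb R^d$.*

This covers Hypothesis 1. It also covers centered errors bounded by $\sigma$, whose laws may depend on the signal.

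#### 3.2.1. Smoothing Algorithm E

The inputs are $y_1^m$, the cube $Q$, the bound $\sigma$, and a resolution $\varepsilon>0$. Fix a finite set $G\subset Q$ whose open $\varepsilon$-balls cover $Q$. For large $m$, let $k$ be the largest power of $2$ not exceeding $\log\log m$. Discard fewer than $k$ observations so that $k$ divides $m$, and estimate the discarded entries by any point of $Q$.

For $u\in G^m$, read $k$ cyclically consecutive entries of $u$ from a uniformly random starting point. Let $L(u)$ be $m/k$ times the entropy of this random block. The output is

$$\hat x\in\operatorname*{argmin}_{u\in G^m}\ \big\{\|y_1^m-u\|^2+4\sigma^2L(u)\big\}. \tag{8}$$

A *limit law* of a fixed sequence $x_1,x_2,\dots$ is a stationary law whose finite-dimensional distributions are the limits, along one sequence $m\to\infty$, of the empirical distributions of blocks of $x_1^m$.

**Theorem 2.** *Let $x_1,x_2,\dots$ be any sequence in $Q$, and assume Hypothesis 2. Suppose that for some $\gamma>0$ the slope of every limit law satisfies $8\sigma^2s\le1-\gamma$. Then*

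$$\lim_{m\to\infty}P\big\{m^{-1/2}\|\hat x-x_1^m\|>4\varepsilon/\gamma\big\}=0. \tag{9}$$

#### 3.2.2. Choice of the Resolution

If $\gamma$ is known, $\varepsilon$ can be eliminated. For $j\le m$, run the algorithm with $\varepsilon=2^{-j}$, and let $B_j$ be the ball of radius $2^{2-j}\sqrt m/\gamma$ about the output. Take the largest $J$ for which $B_1\cap\dots\cap B_J$ is nonempty, and return a point of this set.

For fixed $j$, with probability tending to one, $x_1^m$ lies in $B_1\cap\dots\cap B_j$. The error is then at most the diameter of $B_j$. So this procedure is *consistent*: its average squared error tends to $0$ in probability.

#### 3.2.3. Consequences

**(A) Every orbit.** Let $F$ be a homeomorphism of a compact set $\Lambda\subset\mathbb R^d$. Limit laws of orbits come from invariant measures. Hence, if $8\sigma^2s(\Lambda)<1$, the procedure just described is consistent for *every* orbit.

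If $2\sigma^2s(\Lambda)>1$, no procedure has this property under Hypothesis 1. Indeed, projecting its output onto $Q^m$ and using bounded convergence and (6), we would find the noise removable for every invariant measure, contrary to Theorem 1(b).

**(B) Other noise laws, $s=\infty$.** Suppose the $e_n$ are i.i.d. and independent of the signal, and that the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(e_0+v\,\|\,e_0)\le b|v|^2\qquad(|v|\le\operatorname{diam}Q). \tag{10}$$

Section 4 shows that removability then forces $s\le b$. So a signal of infinite slope cannot be recovered from noise with independent Laplace or Cauchy coordinates either, at any scale.

**(C) Other noise laws, $s<\infty$.** If the signal is ergodic with finite slope, then *any* i.i.d. noise $\rho e_n$, independent of the signal, is removable once $\rho$ is small.

To see this, take a smooth, compactly supported map $g$ equal to the identity near $Q$, and put $\Phi(x)=Eg(x+\rho e_0)$. As $\rho\to0$, $\Phi$ tends to the identity in $C^1(Q)$. Thus $\Phi$ is eventually injective, and $\Phi(x_n)$ has slope at most $16s$.

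Given the signal, the errors $e_n'=g(y_n)-\Phi(x_n)$ are independent, centered and bounded by a constant $B$. Their second moments are at most $V$, where $V\to0$ with $\rho$. Hence

$$Ee^{\langle v,e'_n\rangle}\le\min\big(e^{B|v|},\ 1+\tfrac12V|v|^2e^{B|v|}\big).$$

This gives Hypothesis 2 for any prescribed $\sigma$ as soon as $Ve^{2B^2/\sigma^2}\le\sigma^2$. Now apply Theorem 2 and (6).

### 3.3. The Role of Homoclinic Pairs

**Theorem 3.** *(a) If a homeomorphism of a compact set $\Lambda\subset\mathbb R^d$ has no cheap excursions, then $s(\Lambda)<\infty$. Weak gaussian noise can then be removed from every orbit.*

*(b) Let $A\in GL(d,\mathbb Z)$ be diagonalizable over $\mathbb C$, acting on $\mathbb T^d$ with Lebesgue measure. Then $s=\infty$ if and only if $A$ has cheap excursions.*

Cheap excursions cannot be replaced here by homoclinic pairs.

**Theorem 4.** *Let $A\in GL(d,\mathbb Z)$ have irreducible characteristic polynomial. Suppose exactly two eigenvalues lie on the unit circle, and that they are not roots of unity. Then $A$ has no homoclinic pairs. Nevertheless, for Lebesgue measure, gaussian noise is not removable at any $\sigma>0$.*

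An example is the companion matrix of $t^4-t^3-t^2-t+1$. The absence of homoclinic pairs is well known; see Lind and Schmidt [15]. We do not know what happens for irreducible automorphisms of positive entropy with four or more eigenvalues on the unit circle.

### 3.4. Flows

**Theorem 5.** *Let $\Lambda$ be an Axiom A basic set of a $C^2$ flow $F^t$, other than a fixed point or a single closed orbit. Let $x_0$ be drawn from the Gibbs state of a Hölder potential, and let $x_n=F^n(x_0)$. Then $s=\infty$, so gaussian noise is not removable at any $\sigma>0$.*

## 4. PROOF OF THEOREM 1

*Part (a).* Almost every realization of an ergodic signal has the law of the signal as its only limit law. Theorem 2, proved in the next section, and bounded convergence show that the right side of (6) is at most $16\varepsilon^2/\gamma^2$, where $\gamma=1-8\sigma^2s$. Let $\varepsilon\to0$.

*Part (b).* Assume (10), which holds under Hypothesis 1 with $b=1/(2\sigma^2)$. Suppose the noise is removable, and fix a quantizer. By martingale convergence $H(\xi_0\mid y_{-j}^j)\to0$, so stationarity gives $H(\xi_1^n\mid y_1^n)=o(n)$.

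Given $u\in Q^n$, realize the noise independently of $(x_1^n,u)$. Then

$$H(\xi_1^n\mid u)\le I(\xi_1^n;y_1^n\mid u)+H(\xi_1^n\mid y_1^n)\le I(x_1^n;y_1^n\mid u)+o(n). \tag{11}$$

Mutual information is at most the mean divergence from any reference law. Given $u$, use the law of $u+e_1^n$ as the reference. This yields $I(x_1^n;y_1^n\mid u)\le bE\|x_1^n-u\|^2$. By Lemma 1, $s\le b$.

*Part (c).* We use the following consequence of Kieffer's zero-error coding theorem [11]. *For a memoryless channel with finite alphabets, and any $h>0$ below its capacity, there is a stationary ergodic input of entropy $h$ that is almost surely a measurable function of the output process.*

The gaussian channel with inputs $\pm1$ has capacity $(1+o(1))/(2\sigma^2)$ as $\sigma\to\infty$, and finite quantizations of its output approach this capacity. So there is a $\pm1$ signal with $\sigma_c\ge\sigma$ and $h=(1+o(1))/(2\sigma^2)$. Taking $u=0$ gives $R(1)=0$, so $s\ge h$. Thus $s\sigma_c^2\ge1/2-o(1)$.

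For the other extreme, use the channel that reverses each sign with small probability $\delta$. Its capacity is $\log2-H_2(\delta)$, where $H_2$ is binary entropy. Take a signal recoverable through this channel, with $h=\log2-2H_2(\delta)$.

Inequality (11) holds for this channel too, and its last information term is at most $\sum_iI(x_i;y_i\mid u)$. Fix a value of $u$. Let $p\le1/2$ be the conditional probability of the less likely value of $x_i$, and let $J$ be the conditional information between $x_i$ and $y_i$. Then $J\le\log2$. Using the output law of the likelier input as reference gives $J\le p\log(1/\delta)$. Hence

$$\frac{J}{p(1-p)}=\frac Jp+\frac J{1-p}\le\log\frac4\delta .$$

The conditional mean of $(x_i-u_i)^2$ is at least $4p(1-p)$. By Lemma 1, $s\le\frac14\log(4/\delta)$.

Suppose gaussian noise of level $\sigma$ can be removed from this signal. By (11) with $u=0$, the entropy $h$ is at most the capacity of the binary-input gaussian channel. That capacity is $\log2-H(x_0\mid y_0)$, computed for a fair sign. Since $H_2(p)\ge p$ for $p\le1/2$, it is at most $\log2-P\{Z>1/\sigma\}$, where $Z$ is standard normal.

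Therefore $P\{Z>1/\sigma\}\le2H_2(\delta)$, which forces $\sigma^2\le(1+o(1))/(2\log(1/\delta))$ as $\delta\to0$. Thus $s\sigma_c^2\le1/8+o(1)$. In both constructions $0<h\le s<\infty$. ∎

## 5. PROOF OF THEOREM 2

The idea is to compare $\hat x$ with a quantized copy $\xi$ of the signal. The noise is charged only for the information in $\hat x$ that is absent from $\xi$. Symmetry of mutual information converts this into the information in $\xi$ that is absent from $\hat x$, which the slope controls.

For $u,\xi\in G^m$, define $L(u,\xi)$ as in section 3.2.1 from the sequence of pairs. Put $L(u\mid\xi)=L(u,\xi)-L(\xi)$.

**Lemma 2.** *Uniformly in $\xi\in G^m$, we have $\sum_{u\in G^m}e^{-L(u\mid\xi)}\le e^{o(m)}$.*

*Proof.* There are $k$ ways to cut the cycle into $m/k$ disjoint blocks of length $k$. Each gives an empirical joint distribution, or *type*, of the blocks of $(u,\xi)$. The distribution defining $L(u,\xi)$ is the average of these $k$ types.

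Conditional entropy is concave. So for some cut, the conditional entropy $H_*$ of the $u$-block given the $\xi$-block satisfies $(m/k)H_*\le L(u\mid\xi)$.

For a given cut and type there are at most $e^{(m/k)H_*}$ sequences $u$. Indeed, each has probability $e^{-(m/k)H_*}$ when its blocks are drawn independently from the conditional distributions of the type. The sum is therefore at most the number of cuts times the number of types. This is at most $k(m+1)^{|G|^{2k}}=e^{o(m)}$. ∎

*Proof of Theorem 2.* It suffices to prove (9) along a deterministic subsequence on which the empirical laws of $x=x_1^m$ converge. Let $s$ be the slope of the limit law. Choose a $G$-valued quantizer that moves points by less than $\varepsilon$, and whose cell boundaries are null for the limit law. Let $\xi\in G^m$ be the quantized sequence.

By Hypothesis 2 and Lemma 2,

$$E\sum_{u\in G^m}\exp\Big\{\frac{\langle e,u-\xi\rangle}{2\sigma^2}-\frac{\|u-\xi\|^2}{8\sigma^2}-L(u\mid\xi)\Big\}\le e^{o(m)}.$$

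Markov's inequality and the Borel–Cantelli lemma show that almost surely, uniformly in $u$,

$$2\langle e,u-\xi\rangle\le\tfrac12\|u-\xi\|^2+4\sigma^2L(u\mid\xi)+o(m). \tag{12}$$

Comparing $\hat x$ with $\xi$ in (8) gives

$$\|\hat x-x\|^2\le\|\xi-x\|^2+2\langle e,\hat x-\xi\rangle+4\sigma^2\big(L(\xi)-L(\hat x)\big).$$

Insert (12) and use the identity $L(\hat x\mid\xi)+L(\xi)-L(\hat x)=L(\xi\mid\hat x)$. We obtain

$$\|\hat x-x\|^2\le m\varepsilon^2+\tfrac12\|\hat x-\xi\|^2+4\sigma^2L(\xi\mid\hat x)+o(m). \tag{13}$$

Fix a noise realization for which this holds, and let $D$ be a limit point of $m^{-1}\|\hat x-x\|^2$. Pass to a further subsequence attaining $D$ on which the cyclic empirical laws of $(x,\xi,\hat x)$ converge to a stationary process $(X,\Xi,U)$. Then $E|X_0-U_0|^2=D$. Because the cell boundaries are null, $\Xi_i$ is the quantization of $X_i$.

Fix $n$, a power of $2$. Eventually $n$ divides $k$, so subadditivity of conditional entropy gives

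$$\limsup_m\ m^{-1}L(\xi\mid\hat x)\le n^{-1}H(\Xi_1^n\mid U_1^n).$$

By Lemma 1 the right side is at most $sD+o(1)$ as $n\to\infty$. Hence (13) yields

$$D\le\varepsilon^2+\tfrac12(\sqrt D+\varepsilon)^2+4\sigma^2sD.$$

Thus $\gamma D\le3\varepsilon^2+2\varepsilon\sqrt D$. Since $\gamma\le1$, this gives $\sqrt D\le3\varepsilon/\gamma$, and (9) follows. ∎

## 6. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3(a).* There is $c>0$ with the following property. For each $\Delta$ there is $\varepsilon_\Delta\in(0,1)$ such that every $(\varepsilon,\Delta)$-excursion with $\varepsilon\le\varepsilon_\Delta$ costs more than $c\log(1/\varepsilon)$.

Fix an invariant measure and a random $u\in Q^n$. Put $K=\lceil\|x_1^n-u\|^2\rceil$ and $\varepsilon=\varepsilon_\Delta e^{-4K/c}$. Let $V$ record $K$ and the cells containing $x_1$ and $x_n$ in a grid of diameter $\varepsilon$. There are $O(n)$ values of $K$, and $O(\varepsilon^{-2d})$ pairs of cells for each. So

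$$H(V)\le(8d/c)\,E\|x_1^n-u\|^2+O(\log n).$$

Two orbit segments compatible with the same $(u,V)$ have endpoints within $\varepsilon$. Their squared distance is at most $4K\le c\log(1/\varepsilon)$. Hence they stay within $\Delta$ of each other.

By Lemma 3 of the Appendix, $H(\xi_1^n\mid u,V)\le\eta n$ for any prescribed quantizer and $\eta>0$, provided $\Delta$ is small. Lemma 1 now gives $s\le8d/c$. ∎

*Proof of Theorem 3(b).* One implication is part (a). For the other, we place copies of one cheap excursion at random times. Their positions carry much more entropy than their cost.

Constants $C$ depend only on $A$. Split $\mathbb R^d=E^s\oplus E^c\oplus E^u$ according to the moduli of the eigenvalues. On $E^c$ there is an $A$-invariant Euclidean norm. Every linear orbit $v_{i+1}=Av_i$, $0\le i<n$, therefore satisfies

$$\max_i|v_i|\le C(|v_0|+|v_n|). \tag{14}$$

Represent points of the torus by lifts in $[-\frac12,\frac12]^d$, and put $\Delta_0=1/(2+2\|A\|)$. If the lifts of a toral orbit segment all have norm at most $\Delta_0$, they form a linear orbit, because $v_{i+1}-Av_i$ is an integer vector of norm at most $1/2$.

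*The excursion.* Fix $c>0$. Take an $(\varepsilon,\Delta)$-excursion of cost at most $K=c\log(1/\varepsilon)$, with $\varepsilon$ very small. The difference of its two segments is a toral orbit, with lifts $v_i$. By (14), $|v_{i_*}|>\Delta_0$ for some $i_*$.

Cut the segment at the nearest times on either side of $i_*$ at which $|v_i|\le\varepsilon$. Relabel the result $v_0,\dots,v_n$, and extend it by zero. Then $n\le1+K/\varepsilon^2$.

At most $CK$ indices have $|v_i|>\Delta_0/2$. A greedy choice therefore gives a set $P$ of integers in $[1,\varepsilon^{-2}]$, with $|P|\ge\varepsilon^{-2}/(CK)\ge1/\varepsilon$, such that

$$|v_{i_*+p-p'}|\le\Delta_0/2\qquad\text{for distinct }p,p'\in P. \tag{15}$$

*Many orbits near zero.* Take $M$ consecutive blocks of length $t=\lceil4K/\varepsilon^2\rceil$. Given $(p_1,\dots,p_M)\in P^M$, put a copy of $v$ or $-v$ in block $j$, delayed by $p_j$. The resulting sequence satisfies

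$$\tilde w_{i+1}=A\tilde w_i+\eta_i \pmod{\mathbb Z^d},$$

where $|\eta_i|\le C\varepsilon$ and $\eta_i=0$ except at two times in each block.

We seek a solution of $g_{i+1}=Ag_i+\eta_i$ with $|g_i|\le C\varepsilon$. Solve forwards in $E^s$ and backwards in $E^u$. In $E^c$ we must bound the partial sums of $\sum_iA^{-i-1}\eta_i^c$. Each block contributes to this sum a vector of norm at most $C\varepsilon$, whose sign we may choose.

By the theorem of Bárány and Grinberg [1], any sequence of vectors of norm at most $1$ in a $d$-dimensional normed space can be given signs so that all partial sums have norm at most $2d$. With such signs, $w=\tilde w-g$ is a true toral orbit within $C\varepsilon$ of $\tilde w$.

The squared distances of $w$ from $0$ sum to at most $CM(K+\varepsilon^2t)\le CMK$. By (15), the orbits belonging to distinct elements of $P^M$ are at least $\Delta_0/4$ apart at some time.

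*The entropy.* Choose $w$ uniformly among these $|P|^M$ orbits, independently of $x$, and let $u_i=x_i+w_i$ on the torus. Translation invariance of Lebesgue measure makes $u$ independent of $w$. For a fine enough quantizer, $u$ and $\xi_1^{Mt}$ together determine $w$. Therefore

$$H(\xi_1^{Mt}\mid u)\ge H(w)\ge M\log(1/\varepsilon),\qquad E\|x_1^{Mt}-u\|^2\le CMc\log(1/\varepsilon).$$

Letting $M\to\infty$ in Lemma 1 gives $s\ge1/(Cc)$, and $c$ was arbitrary. ∎

*Proof of Theorem 4.* By irreducibility, $A$ is diagonalizable and $E^s\oplus E^u$ contains no nonzero integer vector. The difference of a homoclinic pair has one lift in $E^s$ and another in $E^u$. These lifts differ by an integer vector, so both vanish. Thus there are no homoclinic pairs.

By Theorems 1(b) and 3(b), it remains to construct cheap excursions. We repeatedly subtract from an excursion a delayed copy of itself. This roughly doubles the cost, while it cubes the final distance from $0$.

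Identify $E^c$ with $\mathbb C$ so that $A$ acts as $e^{i\theta}$. Scale so that the central component of a fixed nonzero $q\in\mathbb Z^d$ has modulus $1/10$. Put $\rho(t)=|1-e^{i\theta t}|$, which is positive for integers $t\ge1$.

Let $v^{(0)}$ be the bounded solution of $v_{n+1}=Av_n+q\mathbf 1\{n=0\}$ that tends to $0$ as $n\to-\infty$. For integers $\tau_j\ge1$ to be chosen, set

$$v^{(j+1)}_n=v^{(j)}_n-v^{(j)}_{n-\tau_j},\qquad \ell_j=\tau_0+\dots+\tau_{j-1}.$$

Each $v^{(j)}$ projects to a toral orbit. Its central component $z_n^{(j)}$ vanishes for $n\le0$. For $n>\ell_j$ it has constant modulus $\varepsilon_j>0$, where

$$\varepsilon_0=1/10,\qquad \varepsilon_{j+1}=\varepsilon_j\,\rho(\tau_j).$$

*Choice of the delays.* Put $T_j=\varepsilon_j^{-2}$, and let $t_j$ minimize $\rho$ over the integers in $[1,T_j]$. Dirichlet's approximation theorem gives $\rho(t_j)\le2\pi\varepsilon_j^2$. Let $\tau_j=t_j$ if $t_j>\ell_j$, and $\tau_j=2t_j$ otherwise. We claim that

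$$\varepsilon_j\le1/10,\qquad \ell_j<2t_j,\qquad \ell_j\le T_j/2. \tag{16}$$

This is clear for $j=0$. If it holds for $j$, then $\ell_j<\tau_j\le T_j$ and

$$\varepsilon_{j+1}\le2\varepsilon_j\rho(t_j)\le4\pi\varepsilon_j^3\le\varepsilon_j/2. \tag{17}$$

Hence $\ell_{j+1}\le2T_j\le T_{j+1}/2$. Also, since $\rho\le2$,

$$\rho(t_{j+1})\le2\pi\varepsilon_{j+1}^2\le16\pi\varepsilon_j^2\rho(t_j)<\rho(t_j).$$

The minimality of $\rho(t_j)$ forces $t_{j+1}>T_j\ge\ell_{j+1}/2$. This proves (16).

By (17), $4\pi\varepsilon_j^2\le(4\pi/100)^{3^j}$. So $\log(1/\varepsilon_j)$ is at least a constant times $3^j$.

*The cost.* Let $K_j=\sum_{n\le\ell_j}|z^{(j)}_n|^2$. The times $n\le\ell_j$ contribute $K_j$ to $K_{j+1}$. Apply Minkowski's inequality to the remaining $\tau_j$ times, and use $\varepsilon_j^2\tau_j\le1$. This gives

$$K_{j+1}\le K_j+(\sqrt{K_j}+1)^2\le\tfrac52K_j+3.$$

The component of $v^{(j)}$ in $E^s\oplus E^u$ is a sum of $2^j$ signed translates of one exponentially decaying sequence. Its $\ell^1$ norm is $O(2^j)$. Since the torus is bounded, its contribution to the cost is also $O(2^j)$.

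Extend the interval $[0,\ell_j]$ on each side by $C\log(2^j/\varepsilon_j)$ steps. At the new endpoints $v^{(j)}$ is within $C\varepsilon_j$ of $0$, and the total cost is $O((5/2)^j)=o(\log(1/\varepsilon_j))$.

Finally, for large $j$ the toral orbit leaves the $\Delta_0$-ball about $0$. Otherwise its small lifts would form a linear orbit agreeing with $v^{(j)}$ at both ends. The central component of that orbit would start at $0$ and end at modulus $\varepsilon_j>0$, which is impossible. Paired with the orbit of $0$, these segments are cheap excursions. ∎

## 7. PROOF OF THEOREM 5

A local change in the itinerary of a flow leaves a permanent time lag, so it need not produce a homoclinic pair. We pair such changes so that their lags nearly cancel. This gives a description of the orbit that saves much entropy at little cost in distortion.

We use the symbolic model of Bowen [3] and Bowen–Ruelle [4]. It consists of a mixing shift of finite type $(\Sigma,S)$ of positive entropy, a Gibbs measure $\nu$ with entropy $h_\nu$, a roof function $r>0$ with mean $\bar r$, and a map $\pi:\Sigma\to\Lambda$. These have the following properties.

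1. $F^{r(\omega)}\pi(\omega)=\pi(S\omega)$.
2. For some $\lambda<1$, the values of $r$ and of $\pi$ at sequences agreeing on $[-n,n]$ differ by at most $C\lambda^n$.
3. $x_0=F^\tau\pi(\omega)$, where $(\omega,\tau)$ has law $d\nu\,d\tau/\bar r$ on $\{0\le\tau<r(\omega)\}$. Moreover, $h=h_\nu/\bar r$.
4. For admissible concatenations of words, $\nu[ww']/(\nu[w]\nu[w'])$ is bounded above and away from zero. For some $k_0$, any two admissible words can be joined by a word of length $k_0$.

The law of $\omega$ has density $r/\bar r$ with respect to $\nu$, so the bounds in (4) hold for it too. Below, $C$ depends only on the flow and its model. Constants $C_a$ may also depend on the words chosen in Step 1.

*Step 1: a replacement with small lag.* If $\tilde\omega$ is obtained from $\omega$ by replacing one word with another of equal length, define the *lag* as

$$\sum_{i\in\mathbb Z}\big(r(S^i\tilde\omega)-r(S^i\omega)\big).$$

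The two words and the $\ell$ symbols on each side determine the lag to within $C\lambda^{\ell/2}$. To see this, apply property (2) separately to the indices within $\ell/2$ of the word and to the others.

Fix $\eta\in(0,1/4)$ and a long admissible word $w$. The number of admissible words $wbw$ grows exponentially with the length of $b$. In a fixed surrounding sequence, their lags relative to one of them range over an interval whose length grows only linearly. So two distinct such words $a,a'$ have relative lag at most $\eta/2$ in absolute value.

If $w$ is long enough, replacing $a$ by $a'$ then has lag in $[-\eta,\eta]$ in every surrounding sequence. The replacement is always admissible.

*Step 2: cancelling lags.* Let $\varepsilon<\eta$ be small. Take $\ell=\lceil C\log(1/\varepsilon)\rceil$, so that a *context* of $\ell$ symbols on each side determines the lag to within $\varepsilon$. Assign to each context one of its possible lags. Sort the contexts into at most $1/\varepsilon$ classes, within each of which the assigned lags differ by at most $\varepsilon$.

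A *half-slot* consists of $k_0$ free positions followed by room for $a$ and its context. A *slot* is two consecutive half-slots. Call a slot *available* if one half contains $a$, the other contains $a'$, and their contexts are in the same class. To *flip* it is to exchange $a$ and $a'$. A flip preserves availability, and its total lag is at most $C\varepsilon$ in absolute value.

Let $p_i$ be the $\nu$-probability of seeing $a$ with a context of class $i$, so that $\sum p_i=\nu[a]$. By property (4) and Cauchy–Schwarz, a slot is available, given any earlier symbols, with probability at least

$$C_a^{-1}\sum_ip_i^2\ \ge\ \varepsilon/C_a .$$

Group consecutive slots into blocks of a common length $t\in[\frac12\varepsilon^{-2},\varepsilon^{-2}]$. The number $N_b$ of available slots in block $b$ dominates a binomial variable with mean at least $1/(C_a\varepsilon\ell)$. By Chebyshev's inequality, for small $\varepsilon$,

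$$E\log^+N_b\ge\tfrac12\log(1/\varepsilon). \tag{18}$$

*Step 3: the entropy saved.* Let $W$ be the word formed by the first $M$ blocks of $\omega$. Form $W'$ by flipping one uniformly chosen available slot in each block that has any.

Given $W'$ and the other blocks of $W$, block $b$ has $\max(N_b,1)$ possible values. By property (4), their probabilities agree up to a factor $C_a$. The chain rule and (18) give

$$H(W\mid W')\ge M\big(\tfrac12\log(1/\varepsilon)-C_a\big). \tag{19}$$

*Step 4: reconstruction.* Extend $W'$ by a fixed rule to a sequence $\omega'\in\Sigma$. Put

$$T_j=\sum_{0\le i<j}r(S^i\omega)-\tau,\qquad T_j'=\sum_{0\le i<j}r(S^i\omega').$$

The true orbit is at $\pi(S^j\omega)$ at time $T_j$. Ignore the first and last blocks. For each other block $b$, let $k_b$ be the integer nearest to $(T_j-T'_j)/\varepsilon$ at its first index $j$. Set $\hat T_j=T_j'+\varepsilon k_b$ throughout that block.

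Make the replacements one at a time and apply property (2) and Step 2. This shows that $T_j-T_j'$ changes by at most $C\varepsilon$ across a block. Hence $|k_{b+1}-k_b|\le C$, and the sequence $(k_b)$ has entropy at most $CM+o(M)$.

The same argument bounds $|\hat T_j-T_j|$ by $C\varepsilon$ outside the flipped slot. Inside it the bound is $C\eta+C_a\lambda^{d_j}$, where $d_j$ is the distance from $j$ to the nearest replaced word.

For integers $i$ with $\hat T_j\le i<\hat T_{j+1}$, define

$$u_i=F^{\,i-\hat T_j}\pi(S^j\omega').$$

The flow is Lipschitz on $\Lambda$, in space and time, over bounded time intervals. So

$$|u_i-x_i|\le C\big(|\hat T_j-T_j|+\lambda^{d_j}+\varepsilon\big).$$

Each $j$ accounts for boundedly many $i$. The squared error per block is therefore at most

$$C\varepsilon^2t+C\eta^2\ell+C_a\ \le\ C\eta^2\log(1/\varepsilon)+C_a. \tag{20}$$

Take $n=\lfloor Mt\bar r\rfloor$. By the ergodic theorem, the expected number of $i\le n$ at which $u_i$ has not been defined is $o(M)$. Give those entries a fixed value in $\Lambda$.

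The Shannon–McMillan theorem gives $H(W)=nh+o(M)$. Since $u$ is a function of $W'$ and $(k_b)$, inequality (19) yields

$$I(x_1^n;u)\le I(W;W')+H\big((k_b)\big)\le nh-M\big(\tfrac12\log(1/\varepsilon)-C_a\big)+o(M).$$

Combine this with (20) and (3), and let $M\to\infty$:

$$s\ \ge\ \frac{\frac12\log(1/\varepsilon)-C_a}{C\eta^2\log(1/\varepsilon)+C_a}.$$

Letting $\varepsilon\to0$ gives $s\ge1/(2C\eta^2)$. Since $C$ does not depend on $\eta$, we conclude that $s=\infty$. ∎

## 8. APPENDIX: ESTIMATES FOR THE SLOPE

### 8.1. Proof of Lemma 1

If (4) holds, then $I(x_1^n;u)\ge H(\xi_1^n)-H(\xi_1^n\mid u)$ gives $R(D)\ge h-bD$. So $s\le b$.

Conversely, suppose $s<\infty$, so that $h<\infty$. Refine the given quantizer to one with cells of diameter at most $\eta$. Let $\zeta$ be the resulting quantization of $x_1^n$. Take $u\in Q^n$, and put $D=n^{-1}E\|x_1^n-u\|^2$.

Draw $u'$ from the conditional law of $u$ given $\zeta$, conditionally independently of $x_1^n$. Then $I(x_1^n;u')=I(\zeta;u)$. Also $E\|x_1^n-u'\|^2\le n(D+C\eta)$, where $C$ depends only on $Q$. Therefore

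$$H(\xi_1^n\mid u)\le H(\zeta)-I(\zeta;u)\le nh-nR(D+C\eta)+o(n)\le ns(D+C\eta)+o(n).$$

The error term does not depend on $u$, and $\eta$ is arbitrary. ∎

### 8.2. Quantizing a Nearly Known Point

**Lemma 3.** *Given a signal, a quantizer and $\eta>0$, there is $\Delta>0$ with the following property. If the conditional law of $x_i$ given $V$ is almost surely carried by a set of diameter at most $\Delta$, then $H(\xi_i\mid V)\le\eta$.*

*Proof.* Choose compact subsets of the cells with total probability at least $1-\delta$. Let $\Delta$ be smaller than their mutual distances. Then $\xi_i$ can be guessed from $V$ with error probability at most $\delta$. Apply Fano's inequality with $\delta$ small. ∎

### 8.3. The Example Has Finite Slope

Given $u$, let $x'$ be a conditionally independent copy of the whole signal $x$. Then

$$H(\xi_1^n\mid u)\le H(\xi_1'^{\,n}\mid x),\qquad E\|x_1^n-x_1'^{\,n}\|^2\le4E\|x_1^n-u\|^2.$$

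Let $q_i=\omega_i\omega_i'$, multiplied coordinatewise, for $1\le i\le n$. Let $\kappa$ record $z_1'\in[-\frac12,\frac12]^4$ and $w_1'-w_1$ to precision $1/n$. It takes polynomially many values.

From $(x,\kappa,q)$, formula (5) produces values $\hat z_i,\hat w_i$ within $C/n$ of $z_i',w_i'$. The same data determine $p_i'$ to within $1/n$, except at the last $O(\log n)$ times. By Lemma 3, it suffices to bound $H(\kappa,q\mid x)$.

For $\beta>0$ put

$$U(x,\kappa,q)=\beta\,\#\{i:q_i\ne\mathbf 1\}+\sum_{i\le n}\operatorname{dist}(\hat w_i,w_i)^2.$$

When $q_i\neq\mathbf 1$ we have $|p_i-p_i'|\ge1/3$. So $EU\le C_\beta E\|x_1^n-x_1'^{\,n}\|^2+O(1)$. Nonnegativity of relative entropy and Jensen's inequality give

$$H(\kappa,q\mid x)\le EU+\log\sum_{\kappa,q}Ee^{-U(x,\kappa,q)}, \tag{21}$$

where in the last expectation $\kappa$ and $q$ are fixed.

Suppose $q_t\ne\mathbf 1$, and that the next $\ell$ entries equal $\mathbf 1$. Condition on the symbols $\omega_i$ with $i\le t$. Some coordinate $\zeta$ of $\hat z_{t+1}-z_{t+1}$ satisfies $1/3\le|\zeta|\le1$. For $j<\ell$, the corresponding row of $\hat w-w$ at time $t+1+j$ is a constant plus

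$$\zeta\sum_{i<j}3^{-i}\omega_{t+1+i}.$$

Its four coordinates are independent, and each is uniform on the $j$th stage of a scaled ternary Cantor set. Hence its distance $d_j$ from $\mathbb Z^4$ satisfies

$$P\{d_j\le\rho\}\le C(\rho+3^{-j})^{\alpha},\qquad \alpha=4\log2/\log3>2.$$

Use the last $J=\lfloor\ell/2\rfloor$ values of $j$. By convexity, $\exp(-\sum d_j^2)$ is at most the average of $\exp(-Jd_j^2)$. Its conditional mean is therefore at most $C(1+\ell)^{-\alpha/2}$, a bound that is trivial for $\ell<2$.

Apply this successively to the runs of $q$, and sum over their lengths:

$$\sum_qEe^{-U}\le(n+1)\sum_{m\ge0}\Big(15e^{-\beta}\sum_{\ell\ge0}C(1+\ell)^{-\alpha/2}\Big)^m.$$

Since $\alpha>2$, this is at most $2(n+1)$ for large $\beta$. The logarithm in (21) is then $O(\log n)$, and Lemma 1 gives $s<\infty$. ∎
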